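# THE NONMONOTONE WINDOW NEEDED FOR SUPERLINEAR CONVERGENCE OF A MEMORY GRADIENT METHOD WHEN THE HESSIAN HAS TWO EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract** Narushima (2007) proposed a nonmonotone memory gradient method and saw no clear sign of superlinear convergence on the extended Rosenbrock function. We ask whether the line search can prevent such convergence, and how many past function values it must keep in order not to. We study the implemented method, with Armijo constant below 1/4, at a nondegenerate minimizer of a $C^2$ function whose Hessian has two distinct eigenvalues. For bisection, one past value suffices at every condition number: each run converging to the minimizer is three-step superlinear, unless it tends to a zigzag that also exists without a line search. No run starting nearby tends to this zigzag if the sum of the two eigenvalues is not a power of two. With no past value, an attracting cycle forces linear convergence for open sets of eigenvalues and starting points. For a small reduction factor $\sigma$, the number of values needed lies between two positive powers of $1/\sigma$. The results also cover the short Barzilai–Borwein method.

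**Keywords:** Nonlinear programming, memory gradient method, nonmonotone line search, Barzilai–Borwein method, superlinear convergence.

## 1. Introduction

This paper concerns the local behavior of a method for the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$

where $f$ has a continuous gradient $g$. Writing $f_k=f(x_k)$ and $g_k=g(x_k)$, a memory gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\gamma_kg_k+\frac1m\sum_{i=1}^m\beta_{ki}d_{k-i}. \tag{1.2}$$

Here $d_j=0$ for $j<0$, and the sum is omitted if $m=0$. Narushima [8] combined the parameters of Narushima and Yabe [9] with the line search of Grippo et al. [6]. We state this search with a unit initial trial. It has constants $\delta\in(0,1)$ and $0<\underline\sigma\le\bar\sigma<1$, and an integer $\bar M\ge0$ which we call the *window*.

**Algorithm 1.1 (Line Search)**

*Step 0.* Set $\alpha=1$.

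*Step 1.* Return $\alpha_k=\alpha$ if

$$f(x_k+\alpha d_k)\le\max_{0\le l\le\min\{k,\bar M\}}f_{k-l}+\delta\alpha g_k^Td_k. \tag{1.3}$$

*Step 2.* Multiply $\alpha$ by a factor in $[\underline\sigma,\bar\sigma]$ and go to Step 1.

The search is monotone if $\bar M=0$, and it is called *bisection* if every factor is $1/2$.

In the implementation of [8], $\gamma_k$ is a modification of the short step of Barzilai and Borwein [1]. Without a line search, their method is R-superlinearly convergent on convex quadratics in two variables, apart from exceptional runs that converge linearly (see also Dai [3]). Now the Hessian of the extended Rosenbrock function has only two distinct eigenvalues at the solution. Yet the monotone and nonmonotone runs in Figure 1 of [8] gave no clear sign of superlinear convergence. It is therefore natural to ask whether backtracking can destroy this property, and which window prevents it from doing so.

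Raydan [10] globalized the Barzilai–Borwein method by a nonmonotone search, and Fletcher [5] observed that such a search can degrade its performance. Dai and Liao [4] proved R-linear convergence and deduced acceptance of the step near a solution, by an argument that needs a window depending on the Hessian. Recently Yang and Yuan [11] determined the sharp worst-case linear rate. For the long step, Li et al. [7] showed that superlinear convergence fails on an open set of quadratics when $n\ge4$, so some restriction on the spectrum is to be expected. Quadratics in three variables are studied in [13]. To our knowledge, the known superlinear results do not allow for rejected steps.

We answer the question for nondegenerate minimizers with two Hessian eigenvalues and $\delta<1/4$. For bisection, the least window that works for all such problems is exactly $\bar M=1$. The main point is that a step rejected against $f_{k-1}$ leaves the gradient close enough to an eigenspace for the superlinear mechanism to continue. A step rejected only against $f_k$ can start an attracting cycle.

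Section 2 states the method and its local estimates. Section 3 proves superlinear convergence. Section 4 shows what goes wrong with shorter windows, and Section 5 concludes. The norm $\|\cdot\|$ is Euclidean, and arithmetic is exact.

## 2. The Memory Gradient Method near a Minimizer

We use the parameters of [8, Section 4]. For a constant $\nu>-1$, let

$$\beta_{ki}=\frac{\gamma_k\|g_k\|^2}{\max\{g_k^Td_{k-i},\ \nu\|g_k\|\|d_{k-i}\|\}+\|g_k\|\|d_{k-i}\|+n}. \tag{2.1}$$

With $s=x_k-x_{k-1}$, let

$$\gamma_k=\frac{z^Ts}{z^Tz},\qquad z=g_k-g_{k-1}+\frac{\theta s}{\|s\|^2},\qquad \theta=6(f_{k-1}-f_k)+3(g_{k-1}+g_k)^Ts. \tag{2.2}$$

The vector $z$ is due to Zhang et al. [12]. If the quotient is undefined or below $10^{-15}$, it is replaced by 1. Since $\beta_{ki}g_k^Td_{k-i}<\gamma_k\|g_k\|^2$, each $d_k$ is a descent direction.

**Algorithm 2.1 (Memory Gradient Method of [8])**

*Step 0.* Choose $x_0$. Put $\gamma_0=1$ and $k=0$.

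*Step 1.* Stop if $g_k=0$. Otherwise form $d_k$ from (1.2) and (2.1).

*Step 2.* Obtain $\alpha_k$ from Algorithm 1.1 and form $x_{k+1}$.

*Step 3.* Increase $k$ by one, compute $\gamma_k$ from (2.2), and go to Step 1.

Everything below also holds with $\theta=0$. For $m=0$, that choice gives the short Barzilai–Borwein method. We call step $k$ *full* if $\alpha_k=1$ and *backtracked* otherwise. Runs are taken to be infinite unless stated otherwise. The following assumption is in force throughout.

**Assumption 2.1**

(A1) *$f$ is $C^2$ near a point $x^*$ with $g(x^*)=0$, and $H=\nabla^2f(x^*)$ has exactly two distinct eigenvalues $0<\mu<L<10^{15}$.*

(A2) *$0<\delta<1/4$.*

The bound on $L$ only makes the safeguard on $\gamma_k$ inactive. We normalize $f(x^*)=0$ and put $\kappa=L/\mu$. Let $a_k$ and $b_k$ be the norms of the components of $g_k/\|g_k\|$ in the eigenspaces of $\mu$ and $L$. Define

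$$p_k=\frac{\sqrt\kappa\,b_k}{a_k}\in[0,\infty],\qquad u_k=\log p_k\in[-\infty,\infty],\qquad q_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad \tau_k=\mu\alpha_k\gamma_k.$$

We measure a trial $\alpha$ by its *scaled length* $t=\mu\alpha\gamma_k$, and we put

$$h(p)=\frac{1+p^2}{1+\kappa p^2},\qquad R(p)=\frac{\kappa(1+p^2)}{\kappa+p^2},\qquad E_k(t)=(1-t)^2a_k^2+\frac{(1-\kappa t)^2b_k^2}{\kappa}+2\delta t.$$

On $[0,\infty]$, the function $h$ decreases from 1 to $1/\kappa$, and $R$ increases from 1 to $\kappa$. Direct calculation gives

$$1-h(p)=\frac{(\kappa-1)p^2}{1+\kappa p^2},\qquad \kappa h(p)-1=\frac{\kappa-1}{1+\kappa p^2},\qquad h(p)R(p)\le1, \tag{2.3}$$

$$E_k(t)-E_k(0)=t\{tR(p_k)-2(1-\delta)\}. \tag{2.4}$$

Let $r_k$ be the largest $\|x_j-x^*\|$ with $\max\{0,k-m-2\}\le j\le k$. The symbol $o(1)$ denotes a quantity tending to zero with $r_k$, uniformly over all runs and indices.

**Lemma 2.1** *For $0\le\alpha\le1$ and $t=\mu\alpha\gamma_k$, we have*

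$$\mu\gamma_k=h(p_{k-1})+o(1)\qquad(k\ge1), \tag{2.5}$$

$$q_ka_{k+1}=|1-\tau_k|a_k+o(1),\qquad q_kb_{k+1}=|1-\kappa\tau_k|b_k+o(1), \tag{2.6}$$

$$2\mu\{f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k\}=(E_k(t)+o(1))\|g_k\|^2. \tag{2.7}$$

*A rejected trial satisfies $\kappa t\ge2(1-\delta)+o(1)$. In particular, for small $r_k$, the ratio $q_k$ is bounded and $\tau_k$ lies between two positive constants.*

*Proof.* Integration by parts gives

$$\theta=\int_0^1(6\xi-3)\,s^T\{\nabla^2f(x_{k-1}+\xi s)-H\}s\,d\xi=o(\|s\|^2).$$

Hence $z=Hs+o(\|s\|)$ and $\gamma_k=s^THs/s^TH^2s+o(1)$. The same argument bounds $\gamma_j$ for $k-m-1\le j\le k$.

The denominator in (2.1) is at least $(1+\nu)\|g_k\|\|d_{k-i}\|+n$. Its first term gives $\|d_j\|=O(\|g_j\|)$ for these $j$. Its second term then gives

$$d_j=-\gamma_j\{g_j+o(\|g_j\|)\}\qquad(j=k-1,\,k).$$

Since $s$ is parallel to $d_{k-1}$, we obtain (2.5). We also obtain

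$$g(x_k+\alpha d_k)=(I-\alpha\gamma_kH)g_k+o(\|g_k\|).$$

This proves (2.6). It proves (2.7) as well, because $2f=g^TH^{-1}g+o(\|g\|^2)$ near $x^*$. The bound for rejected trials follows from

$$f(x_k+\alpha d_k)\le f_k+\alpha g_k^Td_k+\tfrac12(L+o(1))\alpha^2\|d_k\|^2.\qquad\square$$

The next lemma is a local form of an argument of Dai [2].

**Lemma 2.2** *If $x_0$ is close enough to $x^*$, then $\sup_k\|x_k-x^*\|=O(\|x_0-x^*\|)$ and $x_k\to x^*$.*

*Proof.* Near $x^*$, the quantities $f(x)$, $\|g(x)\|^2$ and $\|x-x^*\|^2$ are comparable. Each step has length $O(\|g_k\|)$, and (1.3) gives $f_{k+1}\le f_0$. The first assertion follows by induction.

Let $F_k$ be the maximum in (1.3). Lemma 2.1 gives constants $c,C>0$ with $f_{k+1}\le F_k-c\|g_k\|^2$ and $f_{k+1}\le C\|g_k\|^2$. Thus $f_{k+1}\le F_k/(1+c/C)$, and so $f_k\to0$. □

## 3. Convergence Analysis

We first remove the error terms by compactness. Take a sequence of runs, not necessarily distinct, and indices $k_i\ge1$ such that $\sup_{k\ge k_i-1}r_k$, computed in the $i$-th run, tends to zero. By a diagonal argument, we pass to a subsequence with the following properties for every $j\ge-1$:

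- The quantities $a,b,p,u,q,\tau$ at index $k_i+j$ converge, with $p$ and $u$ in the extended reals.
- Step $k_i+j$ is either full for all large $i$ or backtracked for all large $i$.
- In the latter case, the scaled length of the last rejected trial converges to a number $t_j>0$.

We denote the limits by the same letters with index $j$, and call them a *limit sequence*. By Lemma 2.1, $\tau_j>0$ and

$$q_ja_{j+1}=|1-\tau_j|a_j,\qquad q_jb_{j+1}=|1-\kappa\tau_j|b_j\qquad(j\ge-1). \tag{3.1}$$

A full step $j\ge0$ has $\tau_j=h(p_{j-1})$. If $u_{j-1}$ and $u_j$ are finite, then (2.3) gives the classical recurrence of [1]:

$$u_{j+1}=u_j-2u_{j-1}. \tag{3.2}$$

A backtracked step $j\ge0$ has $\underline\sigma t_j\le\tau_j\le t_j\le h(p_{j-1})$, and the failure of (1.3) gives

$$(q_{j-l}\cdots q_{j-1})^2E_j(t_j)\ge E_{j-l}(0)\ge1/\kappa\qquad(0\le l\le\min\{j,\bar M\}). \tag{3.3}$$

By (2.4), the case $l=0$ yields

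$$h(p_{j-1})R(p_j)\ge t_jR(p_j)\ge2(1-\delta)>3/2. \tag{3.4}$$

The first lemma locates the backtracked steps for any window. Put $\omega=\sqrt{1-2\delta}>1/\sqrt2$.

**Lemma 3.1** *If step $j\ge0$ of a limit sequence is backtracked, then $u_j>u_{j-1}$. If both are finite, then*

$$p_j>\omega,\qquad p_{j-1}<1/\omega,\qquad p_j>3p_{j-1}.$$

*Proof.* If $p_j\le p_{j-1}$, then $h(p_{j-1})R(p_j)\le1$ by (2.3), contrary to (3.4).

In the finite case, put $p=p_j$, $P=1/p_{j-1}$ and $\rho=pP>1$. Since $(\kappa+P^2)(\kappa+p^2)\ge\kappa(P+p)^2$, inequality (3.4) gives

$$1+\omega^2\le\frac{\kappa(1+P^2)(1+p^2)}{(\kappa+P^2)(\kappa+p^2)}\le1+\frac{(\rho-1)^2}{(P+p)^2}.$$

Thus $\rho-1\ge\omega(P+p)$. This implies $p>\omega$, $P>\omega$ and $(\rho-1)^2\ge2\rho$. The last inequality gives $\rho>3$. □

We consider the following two conditions:

$$\text{(C1)}\quad\underline\sigma\ge1/2,\qquad\qquad\text{(C2)}\quad(1-2\delta)\,\underline\sigma^3\kappa\ge2.$$

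The next lemma is the place where nonmonotonicity is used.

**Lemma 3.2** *Suppose that $\bar M\ge1$ and that* (C1) *or* (C2) *holds. Then every backtracked step $j\ge1$ of a limit sequence satisfies*

$$|u_{j-1}|<\infty,\qquad u_j\ge2u_{j-1},\qquad\max\{u_j,u_{j+1}\}\ge\tfrac23|u_{j-1}|. \tag{3.5}$$

*Proof.* By (3.3) with $l=1$, we have $q_{j-1}>0$. If $u_{j-1}$ were infinite, (3.1) would give $u_j=u_{j-1}$, contrary to Lemma 3.1. The other assertions are trivial if $u_j=\infty$, so let $u_j$ be finite and use $p,P,\rho$ as above.

The inequality $pP^2=\rho P>3\omega>1$ proves $u_j\ge2u_{j-1}$. It remains to show that $\max\{p_j,p_{j+1}\}\ge P^{2/3}$ when $P>1$.

From (3.1) we have $\rho=|1-\kappa\tau_{j-1}|/(1-\tau_{j-1})$. Since $\rho>1$, this forces $\kappa\tau_{j-1}>1$, and therefore

$$\frac{a_{j-1}}{q_{j-1}a_j}=\frac1{1-\tau_{j-1}}=\frac{\kappa+\rho}{\kappa-1}\ge1+\frac\rho\kappa.$$

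Put $t=t_j\le1$ and $w=\kappa t$, so that $3/2<w\le\kappa$. We use (3.3) with $l=1$ and $E_{j-1}(0)\ge a_{j-1}^2$. Dividing by $q_{j-1}^2a_j^2$, we obtain

$$(1-t)^2+2\delta t+\frac{p^2}{\kappa^2}\{(w-1)^2+2\delta w\}\ge\Big(1+\frac\rho\kappa\Big)^2.$$

Because $(1-t)^2+2\delta t\le1$ and $\delta<1/4$, it follows that

$$p^2\big(w^2-\tfrac32w+1\big)\ge\rho^2+2\kappa\rho. \tag{3.6}$$

On the other hand, (3.1) gives

$$p_{j+1}\ge p(\kappa\tau_j-1)\ge p(\underline\sigma w-1). \tag{3.7}$$

Suppose that (C1) holds. We may assume that $y=P/p>1$. Dividing (3.6) by $p^2$ yields

$$w^2-\tfrac32w+1\ge(\rho+2\kappa)y\ge(3+2w)y.$$

Since $y>1$, we get $(w-4)(w+\frac12)>0$, that is, $w>4$. For such $w$ the left side is less than $(3+2w)(w/2-1)$. Hence $y<w/2-1$, and (3.7) gives $p_{j+1}\ge P$.

Suppose that (C2) holds. By (3.6) and the arithmetic-geometric mean inequality,

$$(pw)^2\ge\rho^2+\kappa\rho+\kappa\rho\ge3\kappa^{2/3}\rho^{4/3}.$$

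Using (3.7) and $\rho>\omega P$, we conclude that

$$\max\{p_j,p_{j+1}\}\ge\frac{\underline\sigma pw}{2}\ge\frac{\sqrt3}{2}(\omega^2\underline\sigma^3\kappa)^{1/3}P^{2/3}\ge P^{2/3}.\qquad\square$$

Thus backtracking may lose a factor $2/3$ in $|u_j|$. We next show that the following steps gain a factor 2.

**Lemma 3.3** *Consider a limit sequence whose backtracked steps $j\ge1$ satisfy* (3.5).

(i) *If $j\ge0$ and $u_j$ is infinite, then $q_jq_{j+1}=0$, and $u_{j+1}$ or $u_{j+2}$ is infinite.*

(ii) *We have $\max_{1\le j\le6}|u_j|\ge\frac43|u_0|$.*

*Proof.* (i) Step $j+1$ is full by (3.5). Hence $\tau_{j+1}$ is 1 or $1/\kappa$, and it annihilates the only component present at index $j$. If $q_j>0$, this is also the only component at index $j+1$, so $q_{j+1}=0$. If $u_{j+1}$ is finite, exactly one component survives step $j+1$, so $u_{j+2}$ is infinite.

(ii) By (i), we may assume that $u_0,\dots,u_6$ are finite. If steps $j+1$ and $j+2$ are full, then (3.2) gives

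$$u_{j+2}+u_{j+3}=-4u_j. \tag{3.8}$$

We claim that, for $0\le j\le3$,

$$u_j>0\quad\Longrightarrow\quad\max_{1\le l\le3}|u_{j+l}|\ge2u_j. \tag{3.9}$$

If step $j+1$ is backtracked, this follows from (3.5). Otherwise $u_{j+2}=u_{j+1}-2u_j<u_{j+1}$. Step $j+2$ is then full by Lemma 3.1, and (3.8) proves the claim.

It remains to treat $u_0<0$. If steps 1 and 2 are full, we use (3.8). If step 1 is backtracked, then $\max\{u_1,u_2\}\ge\frac23|u_0|$, and we use (3.9). Finally, let step 1 be full and step 2 backtracked, and put $U=\max\{u_2,u_3\}$. By (3.2) and (3.5),

$$2|u_0|=u_2-u_1\le U+\tfrac32U.$$

Thus $U\ge\frac45|u_0|$, and (3.9) applies again. □

When both (C1) and (C2) fail, the condition number is bounded in terms of $\underline\sigma$. We can then follow the idea of Dai and Liao [4], under the condition

$$\text{(C3)}\quad\bar M\ge2+(\kappa/\underline\sigma)\log(2\kappa^3).$$

**Lemma 3.4** *If* (C3) *holds and $x_k\to x^*$, then only finitely many steps are backtracked.*

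*Proof.* Otherwise there is a limit sequence in which step $\bar M$ is backtracked. Put $c=\underline\sigma/\kappa$ and $(A_j,B_j)=q_0\cdots q_{j-1}(a_j,b_j)$. Since $c\le\tau_j\le1$ for $j\ge0$, we have $A_j\le(1-c)^j$.

Let $j\ge1$. If $p_{j-1}\ge1$, then $\tau_j\le2/(\kappa+1)$, so $B_{j+1}\le(1-\tau_j)B_j\le(1-c)B_j$. If $p_{j-1}<1$, then $B_{j+1}\le\kappa^2B_{j-1}\le\kappa^2A_{j-1}$. Starting from $B_1\le\kappa$, induction gives $B_j\le\kappa^2(1-c)^{j-2}$.

Since $E_j(t_j)\le2\kappa$, the left side of (3.3) for $j=l=\bar M$ is at most $4\kappa^5(1-c)^{2(\bar M-2)}$. By (C3) this is less than $1/\kappa$, a contradiction. □

We now obtain the main theorem.

**Theorem 3.1** *Suppose that Assumption* 2.1 *holds, that $\bar M\ge1$, and that one of* (C1)–(C3) *holds. Let an infinite run of Algorithm* 2.1 *converge to $x^*$. Then exactly one of the following occurs.*

(a) *The convergence is three-step superlinear:*

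$$\lim_{k\to\infty}\frac{\|x_{k+3}-x^*\|}{\|x_k-x^*\|}=0.$$

(b) *The run tends to a zigzag: $\alpha_k=1$ for large $k$, and*

$$u_k\to0,\qquad\gamma_k\to\frac2{\mu+L},\qquad q_k\to\frac{\kappa-1}{\kappa+1}.$$

*If $\bar M\ge2$, then $\alpha_k=1$ for all large $k$ in both cases.*

*Proof.* We use limit sequences of the given run with $k_i\to\infty$. By Lemma 3.2 or Lemma 3.4, Lemma 3.3 applies to all of them.

If $u_k\to0$, Lemma 3.1 shows that none of them has a backtracked step. Then (2.5) and (2.6) give (b).

Suppose that $u_k\not\to0$. For each fixed $T>0$ and all large $k$,

$$|u_k|\ge T\quad\Longrightarrow\quad\max_{1\le l\le6}|u_{k+l}|\ge\tfrac54T,$$

since otherwise a limit sequence would contradict Lemma 3.3(ii). Hence, if $|u_k|\ge T$ infinitely often, then eventually every six consecutive indices contain one with $|u_k|\ge\frac54T$. Repeating this argument with $\frac54T$ in place of $T$, and so on, we find that

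$$\max_{0\le l\le5}|u_{k+l}|\to\infty.$$

Thus in every limit sequence one of $u_0,\dots,u_5$ is infinite. By Lemma 3.3(i), $u_5$ or $u_6$ is infinite, and $q_5q_6q_7=0$. Therefore $\|g_{k+3}\|/\|g_k\|\to0$, which is equivalent to (a).

Finally, let $\bar M\ge2$ in case (a). If infinitely many steps were backtracked, step 7 of some limit sequence would be backtracked. Then $u_6$ is finite by (3.5), so $u_5$ is infinite and $q_5q_6=0$. This contradicts (3.3) with $l=2$. □

Alternative (b) is not caused by the line search. It occurs with full steps on a quadratic when $m=0$, $\mu+L=2$ and $p_0=1$.

If (C2) fails, then $\kappa<4\underline\sigma^{-3}$. Substituting this bound in (C3) gives a window that does not depend on $f$.

**Corollary 3.1** *Under Assumption* 2.1*, the conclusions of Theorem* 3.1 *hold for every condition number if $\bar M\ge2+4\underline\sigma^{-4}\log(128\,\underline\sigma^{-9})$.*

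For bisection, the zigzag can usually be excluded for all nearby starting points.

**Theorem 3.2** *Suppose that Assumption* 2.1 *holds and that $\mu+L\notin\{2,4,8,\dots\}$. Let Algorithm* 2.1 *use bisection with $\bar M\ge1$. Then every run starting sufficiently near $x^*$ either stops at $x^*$ or converges to it three-step superlinearly.*

*Proof.* Otherwise, by Lemma 2.2 and Theorem 3.1, there are runs of type (b) whose starting points tend to $x^*$.

Along these runs, $\sup_{k\ge1}|u_k|\to0$. Indeed, if this supremum exceeded some $T>0$ in infinitely many runs, we could let $k_i$ be the last index with $|u_k|\ge T$. The resulting limit sequence would contradict Lemma 3.3(ii).

Now form a limit sequence with $k_i=1$. It has $p_0=p_1=1$, so (3.1) gives $\tau_0=2/(\kappa+1)$. If its step 0 were backtracked, we would have $t_0=4/(\kappa+1)\le1$, and hence $\kappa\ge3$. Then $t_0R(1)=8\kappa/(\kappa+1)^2\le3/2$, contrary to (3.4).

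Step 0 is therefore full, and $h(p_{-1})=\tau_0$ gives $p_{-1}=1$. By (3.1), $\tau_{-1}=2/(\kappa+1)$. But $\tau_{-1}$ is a positive limit of numbers $\mu2^{-l}$ with integers $l\ge0$, so it equals one of them. This gives $\mu+L=2^{l+1}$, which was excluded. □

For the extended Rosenbrock function, $H$ consists of identical $2\times2$ blocks with trace 1002 and determinant 400, so $\kappa\approx2508$. Hence both theorems apply to all the nonmonotone settings tested on this function in [8], where $\delta=10^{-4}$. Condition (C2) also covers safeguarded interpolation with $\underline\sigma=0.1$. For a given distant starting point, we do not decide between (a) and (b).

## 4. Counterexamples for Shorter Windows

In this section, we show that the line search can create a new kind of linear convergence, which is stable under perturbations. Note that (2.5)–(2.7) have no error terms if $f$ is quadratic and $m=0$.

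**Theorem 4.1** *Let $0<\delta<1/4$ and $m\ge0$, and let every reduction factor equal $\sigma$. Suppose that either*

(i) *$\sigma=1/2$ and $\bar M=0$, or*

(ii) *$\sigma$ is sufficiently small and $\bar M\le\sigma^{-1/6}$.*

*Then there is a nonempty open set of pairs $(\mu,L)$ with the following property. For every $f$ satisfying* (A1) *with such a pair, every neighborhood of $x^*$ contains a nonempty open set of starting points for which $x_k\to x^*$, every fourth step is backtracked, and $\inf_kq_k>0$. In case* (i)*, the condition number can be taken arbitrarily large.*

*Proof.* We construct a cycle for a quadratic with $m=0$, show that it is attracting, and then perturb it.

*The cycle.* For small $\eta>0$, consider the following values, repeated with period four.

| $k \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $p_k$ | $\eta^7$ | $\eta^{-3}$ | $\eta^{-1}$ | $\eta^5$ |
| $\tau_k$ | $h(\eta^5)$ | $h(\eta^{-1})$ | $h(\eta^{-3})$ | $h(\eta^{-1})$ |

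By (2.3), a step of scaled length $h(p)$ multiplies $p_k$ by $p^{-2}$, so the two rows are consistent. We take $\mu=h(\eta^5)$, in agreement with $\gamma_0=1$. Steps $k\equiv0,2,3$ are then full, and steps $k\equiv1$ require $\alpha_k$ to equal

$$\alpha=\frac{h(\eta^{-1})}{h(\eta^7)}=\frac{(1+\eta^2)(1+\kappa\eta^{14})}{(\kappa+\eta^2)(1+\eta^{14})}. \tag{4.1}$$

The full steps have $\tau_kR(p_k)\le1$ by (2.3). The other step has $\tau_kR(p_k)\le\kappa\tau_k\le1+\eta^2<3/2$. By (2.4), all four pass even the monotone test strictly. We must also check that the longer trials at $k\equiv1$ fail strictly.

In case (i), fix an integer $l\ge1$ and put $\alpha=2^{-l}$. Equation (4.1) is linear in $\kappa$ after clearing denominators, and its solution tends to $2^l$ as $\eta\to0$. Hence $2\tau_1R(p_1)\to2>2(1-\delta)$. By (2.4), every trial with $t\ge2\tau_1$ fails strictly for small $\eta$.

In case (ii), put $\kappa=\eta^{-12}/64$. The right side of (4.1) is continuous in $\eta$ and asymptotic to $64\eta^{12}$. For each small $\sigma$ we can therefore choose a small $\eta$ with $\alpha=\sigma$, and then $\bar M\le\eta^{-2}$.

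Let $A_k=a_k\|g_k\|$. Along the cycle,

$$\tau_k\le h(\eta^5)\le128\eta^2,\qquad A_{k+1}=(1-\tau_k)A_k,\qquad 2\mu f_k=A_k^2(1+p_k^2/\kappa^2)\le2A_k^2.$$

Thus $2\mu$ times the maximum in (1.3) is at most $2(1-128\eta^2)^{-2\bar M}A_k^2\le CA_k^2$, with an absolute constant $C$. The unit trial at $k\equiv1$ has $t=h(\eta^7)\to1$. Its value of $2\mu f$ is at least $(t-1/\kappa)^2\eta^{-6}A_k^2$, so it fails strictly for small $\eta$.

*Stability.* Near the cycle, put $(v_1,v_2)=(u_{4i},u_{4i+1})$. The backtracked step gives $u_{4i+2}=v_2+c(v_1)$, where

$$c(v)=\log\frac{\kappa\alpha h(e^v)-1}{1-\alpha h(e^v)}.$$

Three applications of (3.2) give the return map

$$\Phi(v_1,v_2)=\big(-3v_2-c(v_1),\ -v_2-3c(v_1)\big).$$

At its fixed point $v^*=(7\log\eta,-3\log\eta)$, differentiation gives

$$\varepsilon\equiv-c'(7\log\eta)=\frac{2\eta^{12}(\kappa+\eta^2)(1+\eta^2)}{(1+\eta^{14})(1+\kappa\eta^{14})}.$$

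In both cases $0<\varepsilon\le4\kappa\eta^{12}\le1/16$ for small $\eta$. The characteristic polynomial of $\Phi'(v^*)$ is $\zeta^2+(1-\varepsilon)\zeta+8\varepsilon$. Its roots lie in the open unit disk, because $8\varepsilon<1$ and $|1-\varepsilon|<1+8\varepsilon$.

*Perturbation.* Fix such an $\eta$, and choose a norm in which $\Phi'(v^*)$ is a strict contraction. A sufficiently small closed ball $\mathcal B$ about $v^*$ is mapped by $\Phi$ into its interior. The tests checked above are strict and involve boundedly many consecutive iterates. We may therefore shrink $\mathcal B$ so that they keep a uniform margin while the pairs $(u_{4i},u_{4i+1})$ stay in $\mathcal B$.

Now let $m$ be arbitrary, and let $f$ satisfy (A1) with $(\mu,L)$ close to the constructed pair. Take $x_0$ close to $x^*$ with $p_0$ close to $\eta^7$. Such points form an open set accumulating at $x^*$, since $g$ is a local homeomorphism. By Lemma 2.2, the run converges and the errors in Lemma 2.1 are uniformly small.

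On the cycle, $u_k$ is finite and $\tau_k\notin\{1,1/\kappa\}$, so these errors perturb $u_{k+1}$ only slightly. By induction, the line search makes the same decisions as on the cycle, and all pairs $(u_{4i},u_{4i+1})$ remain in $\mathcal B$. Finally, (2.6) bounds $q_k$ away from zero. □

These runs satisfy neither alternative of Theorem 3.1. Together with that theorem and Corollary 3.1, this answers our question.

**Corollary 4.1** *Fix $0<\delta<1/4$, $m\ge0$ and a constant reduction factor $\sigma$. Let $M^*(\sigma)$ be the least window such that, for every $f$ satisfying* (A1)*, every infinite run converging to $x^*$ satisfies* (a) *or* (b)*. Then $M^*(1/2)=1$, and for all sufficiently small $\sigma$,*

$$\sigma^{-1/6}<M^*(\sigma)\le3+4\sigma^{-4}\log(128\,\sigma^{-9}).$$

The monotone cycles above have $\kappa$ near a power of two. The last theorem shows that monotonicity can also lower the order of convergence for other condition numbers, from $\sqrt2\approx1.414$ to $5^{1/5}\approx1.380$.

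**Theorem 4.2** *Suppose that Assumption* 2.1 *holds, $f$ is quadratic, $m=0$, and bisection is used. Let $\kappa>2$, and let neither $\kappa$ nor $L$ be an integer power of two. If $p_0$ is finite and sufficiently large, the following statements hold as $k\to\infty$.*

(i) *If $\bar M=0$, then $-\log\|g_k\|=\Theta(5^{k/5})$.*

(ii) *If $\bar M\ge2$, then either the run stops or $-\log\|g_k\|=\Omega(2^{k/2})$.*

*Proof.* Rescaling $x_0-x^*$ rescales the whole run. Hence an infinite run converges to $x^*$ and, after a shift of its indices by one, is itself a limit sequence.

(i) There is $K\ge1$ such that $|u_{k+1}-u_k|\le K$ whenever $K\le u_k<\infty$ and either $k=0$ or $u_{k-1}\le-K$. Indeed, in this situation $\mu\gamma_k$ equals $\mu$ or is close to 1, and the number of bisections is bounded. The assumptions on $\kappa$ and $L$ keep $\tau_k$ away from $1/\kappa$. The bound $\tau_k\le2/R(p_k)$, which follows from (2.4), keeps it away from 1.

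In this situation, let $U=u_k\ge4K$ and $c=u_{k+1}-u_k$. By Lemma 3.1, step $j$ is full whenever $u_{j-1}\ge1$ or $u_j\le-1$. We therefore obtain successively

$$(u_{k+1},\dots,u_{k+5})=(U+c,\ -U+c,\ -3U-c,\ -U-3c,\ 5U-c).$$

The same situation recurs at $k+5$. Starting from $u_0\ge4K$, we get $u_{5i}=\Theta(5^i)$.

By (2.3), these five steps multiply the $L$-component of the gradient by $\exp(-4U+O(1))$ in norm. This component is comparable to $\|g_k\|$ at multiples of five, so $-\log\|g_{5i}\|=\Theta(5^i)$. Since $q_k$ is bounded, (i) follows.

(ii) Suppose that the run is infinite. The first step is the same as in (i), so $u_1>0$. By Lemma 3.3, all $u_k$ are finite and $u_k\not\to0$. By Theorem 3.1, (3.2) holds for all large $k$.

We now argue as in the classical case [1, 3]. The positive definite form $u_{k+1}^2-u_ku_{k+1}+2u_k^2$ doubles at each full step, so $\max\{|u_k|,|u_{k+1}|\}=\Omega(2^{k/2})$. Equations (2.3) and (3.1) give $q_kq_{k+1}=O(e^{-|u_k|})$. Hence $\|g_{k+3}\|\le\exp(-\Omega(2^{k/2}))\|g_k\|$, which proves (ii). □

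## 5. Conclusion

We have studied the memory gradient method of [8] at nondegenerate minimizers with two Hessian eigenvalues, for $\delta<1/4$. With bisection, one past function value ensures three-step superlinear convergence of every convergent run other than the zigzag, and two ensure that backtracking eventually ceases. Both statements hold for every condition number. The monotone search can instead trap the method in a cycle with linear convergence, or lower its order.

The exact growth of $M^*(\sigma)$ as $\sigma\to0$ remains open. So does the effect of the window when the Hessian has three distinct eigenvalues.

## References

[1] J. Barzilai and J.M. Borwein: Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, **8** (1988), 141–148.

[2] Y.H. Dai: On the nonmonotone line search. *Journal of Optimization Theory and Applications*, **112** (2002), 315–330.

[3] Y.H. Dai: A new analysis on the Barzilai-Borwein gradient method. *Journal of the Operations Research Society of China*, **1** (2013), 187–198.

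[4] Y.H. Dai and L.Z. Liao: R-linear convergence of the Barzilai and Borwein gradient method. *IMA Journal of Numerical Analysis*, **22** (2002), 1–10.

[5] R. Fletcher: On the Barzilai-Borwein method. In *Optimization and Control with Applications* (Springer, New York, 2005), 235–256.

[6] L. Grippo, F. Lampariello, and S. Lucidi: A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, **23** (1986), 707–716.

[7] D. Li, X. Jiang, and M. Hong: Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579 (2026).

[8] Y. Narushima: A nonmonotone memory gradient method for unconstrained optimization. *Journal of the Operations Research Society of Japan*, **50** (2007), 31–45.

[9] Y. Narushima and H. Yabe: Global convergence of a memory gradient method for unconstrained optimization. *Computational Optimization and Applications*, **35** (2006), 325–346.

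[10] M. Raydan: The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. *SIAM Journal on Optimization*, **7** (1997), 26–33.

[11] S. Yang and Y.X. Yuan: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026).

[12] J.Z. Zhang, N.Y. Deng, and L.H. Chen: New quasi-Newton equation and related methods for unconstrained optimization. *Journal of Optimization Theory and Applications*, **102** (1999), 147–167.

[13] Root-superlinear convergence of the three-dimensional Barzilai–Borwein method and the choice of initial points. Preprint, arXiv:2612.33496 (2026).
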